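\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lm}{\mathcal{L}_{\mu}}
\newcommand{\Mm}{\mathcal{M}_{\mu}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Short Proofs of Threshold Optimality for Peak Age of Information in MEC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Gong identified the policies that minimize the average peak age of information (PAoI) when each update is first transmitted and then computed at an edge server. We give short, self-contained proofs of their optimality theorems. The model is theirs: there is one source with instantaneous feedback, it submits only when the channel and the queue are empty, and the transmission and computation times are independent i.i.d.\ sequences with finite means. Without preemption, the average PAoI equals a constant plus the mean absolute gap between the completion of one packet and the arrival of the next. It follows at once that a fixed threshold is optimal among all causal policies, for arbitrary distributions. With preemption, assuming that one of the two distributions has no atoms, we sum a single-packet inequality to show that a threshold depending only on the latest transmission time is optimal. For exponential computation times, the sign of one derivative then gives the transmission-aware threshold policy. This calculation also corrects the formula for its threshold.
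\end{abstract}

\section{Introduction}

Many monitoring systems have to process a measurement before it can be used. In mobile edge computing (MEC), a device sends the measurement to a nearby server, which computes the result and passes it on. The freshness of the result is measured by the \emph{Age of Information} (AoI) \cite{kaul}, the time since the newest delivered update was generated. The values of the AoI just before deliveries are called its peaks, and their mean is the average \emph{peak AoI} (PAoI) \cite{costa}.

A source that generates updates at will can transmit one packet while the server is still working on another. If it transmits too late, the server is left idle. If it transmits too early, the new packet either waits in a queue or, at a preemptive server, destroys its predecessor. Zhu and Gong \cite{zg} resolved this trade-off for the average PAoI. They showed that a fixed threshold is optimal without preemption. With preemption, they showed that a stationary deterministic policy is optimal, and that it is a transmission-aware threshold policy when computation times are exponential. Their proofs pass through several intermediate classes of policies. In this paper, we compare an arbitrary causal policy with the optimal one directly.

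\subsection{Related Work}

Optimal sampling with a single random delay was studied in \cite{sun}. For a single preemptive server, Champati \emph{et al.} \cite{champati} proved the PAoI optimality of a fixed threshold by two successive Markov decision process (MDP) formulations. Recent work on that server treats the time-average AoI through average-cost optimality equations \cite{li}. For two hops with deterministic service times, Arafa and Ulukus \cite{arafa} showed that updates should reach the relay just in time. Our proof for the non-preemptive system rests on a stochastic form of this principle.

The closest work is \cite{zg}; our references to it follow the arXiv version of April 2024. For the non-preemptive system, its Appendices A--C remove idle time by modifying a policy, minimize over histories to obtain a randomized threshold, and then remove the randomization. The multi-source extension \cite{zgmulti} follows the same three stages. For the preemptive system, Appendices F--H of \cite{zg} use another minimization over histories, a continuous-state MDP with a truncated horizon, a parameterized problem, and the Karush--Kuhn--Tucker (KKT) conditions. We are not aware of other proofs of these theorems.

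Several of our ingredients are borrowed. From \cite{zg} we take the description of a decision by a history-dependent threshold, the idea of charging a queueing delay to the decision that caused it, and the packet cost $R_i$ of the preemptive system. The splitting of a peak at the previous delivery appears in \cite[Eq.~(3)]{champati}. Replacing a ratio by a difference is Dinkelbach's method \cite{dinkelbach}, which \cite{zg} also uses. Stopping a dependent sum slightly late is the device behind Wald's identity for $m$-dependent variables \cite{janson}. The monotonicity argument in Lemma~\ref{lem:root} is the standard one of \cite{topkis}. No result of these papers is assumed in our proofs.

\subsection{Main Results}

We work in the model of \cite{zg}, recalled in Section~\ref{sec:model}, and optimize over all causal policies, including those that randomize or idle.

\begin{itemize}
\item For the non-preemptive system, we prove that a fixed threshold is optimal for all positive transmission and computation times with finite means (Theorem~\ref{thm:wop}). This contains \cite[Theorems 1 and 2]{zg}. Queueing delay and server idle time turn out to be the positive and negative parts of one random variable. A single inequality for its absolute value replaces the three stages described above.

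\item For the preemptive system, we prove that a stationary deterministic policy is optimal when one of the two distributions has no atoms (Theorem~\ref{thm:wp}). This contains \cite[Theorem 3]{zg}, where both have densities. We minimize the cost of one packet and sum the resulting inequality, without an MDP. The argument also shows that the threshold can be taken non-increasing in the transmission time.

\item For the preemptive system with exponential computation times, we prove that a transmission-aware threshold policy is optimal (Theorem~\ref{thm:exp}), as asserted in \cite[Theorem 4]{zg}. One derivative replaces the Lagrangian analysis. The formula given there for the value of the threshold contains a calculation error. We prove the corrected formula and give an example in which the original one is strictly suboptimal.
\end{itemize}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:wop} and~\ref{sec:wp} treat the two servers, Section~\ref{sec:num} works out the example, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

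\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

Packet $i$ is generated at time $S_i$ and reaches the server after a transmission time $T_i$. It waits for a time $W_i$, enters service at $B_i=S_i+T_i+W_i$, and needs a computation time $C_i$. If it completes, it is delivered at $D_i=B_i+C_i$. All the $T_i$ and $C_i$ are independent and positive, with finite means. The $T_i$ share one distribution and the $C_i$ share another. We write $T,T',C$ for independent copies of $T_1,T_1,C_1$, and put $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

Initially, $S_0=-T_0-C_0$ and $W_0=D_0=S_1=0$. Starting packet $1$ later would only enlarge the first peak. The source learns of arrivals and completions instantly. It may submit a packet only when the channel and the queue are empty, so
\[
S_{i+1}=B_i+U_i,\qquad 0\le U_i<\infty,\qquad i\ge1,
\]
where the delay $U_i$ is chosen by the policy. There are two kinds of server.
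\begin{enumerate}
\item \emph{Without preemption (wop).} An arriving packet waits until the server is free. Every packet is delivered.
\item \emph{With preemption (wp).} An arriving packet starts at once, and any unfinished packet is dropped. Thus $W_i=0$, and packet $i\ge1$ is delivered exactly when $C_i\le U_i+T_{i+1}$.
\end{enumerate}
Let $i_0=0$, and let $i_1<i_2<\cdots$ be the indices of the later delivered packets. The $k$-th peak is
\[
P_k=D_{i_k}-S_{i_{k-1}}.
\]
If there is no $k$-th delivery, we set $i_k=P_k=\infty$.

\subsection{Problem Formulation}

A causal policy may use all past feedback and an independent random seed $\xi$. Let
\[
\G_i=\sigma(\xi,T_0,C_0,\dots,T_{i-1},C_{i-1}).
\]
Everything the source knows at time $B_i$ is determined by $\G_i$ and $T_i$. From then until it submits again, the only feedback it can receive is the completion of packet $i$. Let $\Theta_i\in[0,\infty]$ be the delay after which it would submit if this feedback did not come. Then $\Theta_i$ is determined by $\G_i$ and $T_i$, so
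\begin{equation}\label{eq:indep}
(C_i,T_{i+1})\text{ is independent of }(\G_i,T_i,\Theta_i),
\end{equation}
and
\begin{equation}\label{eq:causal}
U_i=\Theta_i\ \text{ if }\Theta_i<C_i,\qquad U_i\ge C_i\ \text{ otherwise}.
\end{equation}
These statements hold for every causal policy, and they are all that we use about it. The objective is to minimize
\begin{equation}\label{eq:obj}
\cP_\pi=\liminf_{K\to\infty}\frac1K\,\E_\pi\Big[\sum_{k=1}^K P_k\Big]
\end{equation}
over causal policies $\pi$. The optimal values are denoted by $\cP^{*,\mathrm{wop}}$ and $\cP^{*,\mathrm{wp}}$. For our optimal policies the limit in \eqref{eq:obj} exists, so the results also hold with $\lim$, as in \cite{zg}, or with $\limsup$.

\begin{definition}
For a Borel function $g:[0,\infty)\to[0,\infty]$, the \emph{stationary deterministic policy} $g$ takes $\Theta_i=g(T_i)$ and $U_i=\min\{\Theta_i,C_i\}$. It is a \emph{fixed threshold policy} if $g$ is constant, and a \emph{transmission-aware threshold policy} if $g(x)=(\gamma-x)^+$ for some $\gamma$.
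\end{definition}

\section{The Non-Preemption Case}\label{sec:wop}

In this section, we find the optimal policy for arbitrary distributions and then specialize to exponential computation times.

\subsection{The Optimality of Fixed Threshold Policies}

If the source uses the threshold $\theta$, the server has $(C-\theta)^+$ units of work left when the next packet is submitted. The mean absolute gap between the end of that work and the arrival of the packet is
\[
h(\theta)=\E\big|(C-\theta)^+-T\big|,\qquad \theta\in[0,\infty].
\]

\begin{theorem}\label{thm:wop}
Let $T$ and $C$ have any positive distributions with finite means. Then $h$ has a minimizer $\theta^*\in[0,\infty]$. In the non-preemptive system, the fixed threshold policy $\theta^*$ is optimal among all causal policies, and
\[
\cP^{*,\mathrm{wop}}=\E[T]+2\E[C]+h(\theta^*).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wop}.
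\end{proof}

In words, a packet that arrives one second early costs exactly as much as one that arrives one second late. The source should therefore aim at the moment when the server becomes free, and the past is of no help in doing so. The optimal policy never idles after a completion, and it is a degenerate randomized threshold policy. Hence the optimality of both intermediate classes of \cite{zg} follows as well.

\subsection{Exponential Computation Time}

Let $C$ be exponential with rate $\mu$, and put
\[
\Lm=\E[e^{-\mu T}],\qquad \Mm=\E[Te^{-\mu T}].
\]
By memorylessness,
\[
h(\theta)=e^{-\mu\theta}h(0)+(1-e^{-\mu\theta})h(\infty),
\]
where $h(\infty)=\E[T]$ and $h(0)=\E[T]+(2\Lm-1)/\mu$. So $\theta^*=0$ is optimal if $\Lm\le1/2$, and $\theta^*=\infty$ otherwise. This recovers the rule of \cite[Sec.~III-D]{zg}.

\section{The Service Preemption Case}\label{sec:wp}

In this section, we first reduce the problem to a minimization over one threshold. We then carry out that minimization for exponential computation times.

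\subsection{The Optimality of Stationary Deterministic Policies}

Each packet adds its inter-generation time to the sum of the peaks. If it is delivered, it also adds its system time and increases the number of peaks by one. Suppose that each delivery earns a credit $c$. For a packet with transmission time $x$ and threshold $\theta$, the expected net cost without idling is
\begin{multline}\label{eq:phi}
\phi_c(x,\theta)=x+\E[\min\{\theta,C\}]\\
+\E\big[(x+C-c)\ind\{C\le\theta+T'\}\big].
\end{multline}
Let $\psi_c(x)=\inf_{\theta\in[0,\infty]}\phi_c(x,\theta)$. We choose the credit at which the best threshold breaks even.

\begin{lemma}\label{lem:root}
Suppose that $T$ or $C$ has no atoms. There is a $c>0$ with $\E[\psi_c(T)]=0$. For each $x\ge0$, the function $\phi_c(x,\cdot)$ has a smallest minimizer $g^*(x)\in[0,\infty]$, and $g^*$ is non-increasing.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:root}.
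\end{proof}

\begin{theorem}\label{thm:wp}
Let $T$ and $C$ be positive with finite means, and suppose that one of them has no atoms. Take $c$ and $g^*$ from Lemma~\ref{lem:root}. In the preemptive system, the stationary deterministic policy $g^*$ is optimal among all causal policies, and $\cP^{*,\mathrm{wp}}=c$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wp}.
\end{proof}

The one delicate point is that $T_{i+1}$ both decides whether packet $i$ survives and enters the cost of packet $i+1$. The proof deals with this by summing costs up to one packet after the $K$-th delivery. It needs no independence between peaks.

The same $g^*$ solves the functional problem \cite[Eq.~(27)]{zg}. For a policy $g$, let $\Omega=\{C\le g(T)+T'\}$, $p(g)=\Pr(\Omega)$, and
\[
r(g)=\E\big[T+\min\{g(T),C\}+(T+C)\ind_\Omega\big].
\]
That problem is to minimize $r(g)/p(g)$. We have
\begin{equation}\label{eq:ratio}
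r(g)-c\,p(g)=\E[\phi_c(T,g(T))]\ge\E[\psi_c(T)]=0,
\end{equation}
with equality exactly when $g(T)$ minimizes $\phi_c(T,\cdot)$ almost surely. So the minimum ratio is $c$, and $g^*$ attains it.

\subsection{Transmission-Aware Threshold Policy}

For exponential computation times, $g^*$ can be written down.

\begin{theorem}\label{thm:exp}
Let $C$ be exponential with rate $\mu$, and let $T$ be positive with finite mean. In the preemptive system, the policy $g^*(x)=(\gamma-x)^+$ is optimal among all causal policies, where
\begin{equation}\label{eq:gamma}
\gamma=\cP^{*,\mathrm{wp}}-\frac{1+\mu\Mm}{\mu\Lm}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

Thus the source submits as soon as the packet in service completes or is at least $\gamma$ old.

\textbf{Remark.} The threshold stated in \cite[Theorem 4]{zg} is
\[
\widetilde\gamma=\frac{\Lm+\mu\cP^{*,\mathrm{wp}}\Lm-\mu\Mm-2}{\mu\Lm}
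=\gamma-\frac{1-\Lm}{\mu\Lm}.
\]
The difference comes from one missing factor. Direct integration gives
\[
\E[C\ind_\Omega]=\frac1\mu-\E\Big[e^{-\mu g(T)}\Big(\frac{\Lm}{\mu}+\Lm g(T)+\Mm\Big)\Big],
\]
whereas \cite[Appendix H]{zg} has $1/\mu$ in place of $\Lm/\mu$. The form of the optimal policy is unaffected.

\section{A Numerical Example}\label{sec:num}

Let $T$ and $C$ be exponential with mean $1$, so that $\Lm=1/2$ and $\Mm=1/4$. Without preemption, $h\equiv1$ and the minimum average PAoI is $4$.

With preemption, write $c=\cP^{*,\mathrm{wp}}$. Then $\gamma=c-5/2$ and $\widetilde\gamma=c-7/2$. The policy $g\equiv0$ has $p(g)=1/2$ and $r(g)=1+1/2+1/4$, so its average PAoI is $7/2$ (see the end of Appendix~\ref{app:wp}). Hence $c\le7/2$ and $\widetilde\gamma\le0$, and the threshold $\widetilde\gamma$ prescribes exactly this policy.

If that policy were optimal, we would have $c=7/2$, $\gamma=1$, and equality in \eqref{eq:ratio}. But by Appendix~\ref{app:exp}, $\theta=0$ does not minimize $\phi_c(x,\cdot)$ for $x<\gamma$, and $\Pr(T<1)>0$. So $\widetilde\gamma$ is strictly suboptimal. Evaluating $\E[\psi_c(T)]=0$ gives $3-2\gamma=(\gamma+2)e^{-\gamma}$, whence $\gamma\approx0.917$ and $c\approx3.417$.

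\section{Conclusions}\label{sec:con}

We have reproved the optimality theorems of Zhu and Gong for a single source with independent i.i.d.\ transmission and computation times of finite mean. Without preemption, the problem is to minimize an absolute timing error. With preemption and one atomless distribution, it is to minimize the net cost of one packet at a break-even credit. For exponential computation times, the latter minimization yields the transmission-aware policy and its corrected threshold. Both arguments use that the sum of the peaks is linear in the delays, so they do not directly apply to the time-average AoI.

\appendix

\subsection{Proof of Theorem~\ref{thm:wop}}\label{app:wop}

By dominated convergence, $h$ is continuous on the compact interval $[0,\infty]$, so $\theta^*$ exists.

Fix any causal policy. For $k\ge0$, let $Y_k=D_k-(S_{k+1}+T_{k+1})$ be the time by which packet $k+1$ is early. This packet waits for $W_{k+1}=Y_k^+$, and the server is idle for $Y_k^-$ before starting it. Therefore
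\begin{align*}
P_{k+1}&=(D_k-S_k)+(D_{k+1}-D_k)\\
&=(T_k+W_k+C_k)+(Y_k^-+C_{k+1}).
\end{align*}
Since $W_0=0$ and $W_{k+1}+Y_k^-=|Y_k|$, summing gives
\begin{equation}\label{eq:gap}
\sum_{k=1}^KP_k=\sum_{k=0}^{K-1}\big(T_k+C_k+C_{k+1}+|Y_k|\big)-W_K.
\end{equation}
Here $Y_0=-T_1$, and $Y_k=C_k-U_k-T_{k+1}$ for $k\ge1$. In particular, $0\le W_K\le C_{K-1}$. For $k\ge1$, the two cases of \eqref{eq:causal} give
\[
|Y_k|\ge\big|(C_k-\Theta_k)^+-T_{k+1}\big|,
\]
with equality when $U_k=\min\{\Theta_k,C_k\}$. By \eqref{eq:indep},
\[
\E|Y_k|\ge\E[h(\Theta_k)]\ge h(\theta^*),
\]
and both are equalities under the fixed threshold policy $\theta^*$. Take expectations in \eqref{eq:gap}, divide by $K$, and let $K\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:root}}\label{app:root}

The variable $C-T'$ has no atoms. By dominated convergence, $\phi_c(x,\cdot)$ is continuous on $[0,\infty]$, so it has a smallest minimizer $g^*(x)$.

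By \eqref{eq:phi}, $\psi_c(x)$ is Lipschitz in $(c,x)$. For $c\ge0$,
\[
x-c\le\psi_c(x)\le\phi_c(x,\infty)=2x+2\E[C]-c.
\]
So $\E[\psi_c(T)]$ is continuous in $c$, positive at $c=0$, and negative for large $c$. It therefore vanishes at some $c>0$.

For $y>x$, the difference
\[
\phi_c(y,\theta)-\phi_c(x,\theta)=(y-x)\big(1+\Pr(C\le\theta+T')\big)
\]
is non-decreasing in $\theta$. Hence $\phi_c(y,\theta)\ge\phi_c(y,g^*(x))$ for all $\theta\ge g^*(x)$, and so $g^*(y)\le g^*(x)$. In particular, $g^*$ is Borel. \qed

\subsection{Proof of Theorem~\ref{thm:wp}}\label{app:wp}

Fix any causal policy. For $i\ge1$, let $I_i$ indicate the delivery of packet $i$, and let
\[
R_i=T_i+U_i+(T_i+C_i)I_i.
\]
By \eqref{eq:causal}, $I_i=\ind\{C_i\le\Theta_i+T_{i+1}\}$ and $U_i\ge\min\{\Theta_i,C_i\}$. So \eqref{eq:indep} gives
\[
\E[R_i-cI_i\mid\G_i,T_i]\ge\phi_c(T_i,\Theta_i)\ge\psi_c(T_i).
\]
As $T_i$ is independent of $\G_i$ and $\E[\psi_c(T)]=0$,
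\begin{equation}\label{eq:one}
\E[R_i\mid\G_i]\ge c\,\E[I_i\mid\G_i],
\end{equation}
with equality under the policy $g^*$.

Fix $K\ge1$ and put $\tau=i_K+1$. The event
\[
\{i\le\tau\}=\{I_1+\dots+I_{i-2}<K\}
\]
belongs to $\G_i$, because $I_j$ is determined by $\G_{j+1}$ and $T_{j+1}$. Multiply \eqref{eq:one} by the indicator of this event, take expectations, and sum over $i$. All terms are nonnegative, so
\begin{equation}\label{eq:sum}
\E\Big[\sum_{i=1}^{\tau}R_i\Big]\ge c\,\E\Big[\sum_{i=1}^{\tau}I_i\Big],
\end{equation}
again with equality under $g^*$.

It remains to compare these sums with the peaks. When $i_K<\infty$, the generation times in $P_k=S_{i_k}-S_{i_{k-1}}+T_{i_k}+C_{i_k}$ telescope to give
\[
\sum_{k=1}^KP_k=T_0+C_0+\sum_{i=1}^{i_K-1}(T_i+U_i)+\sum_{i=1}^{i_K}(T_i+C_i)I_i.
\]
Apply this identity for $K$ and for $K+2$. Since $i_K\le\tau\le i_{K+2}-1$,
\begin{equation}\label{eq:sandwich}
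\sum_{k=1}^KP_k-T_0-C_0\le\sum_{i=1}^{\tau}R_i\le\sum_{k=1}^{K+2}P_k.
\end{equation}
This also holds almost surely when deliveries cease: the right side is infinite if $i_{K+2}=\infty$, and the middle is at least $\sum_iT_i=\infty$ if $i_K=\infty$.

The sum $\sum_{i\le\tau}I_i$ is at most $K+1$. It is at least $K$ unless $P_K=\infty$. Therefore \eqref{eq:sum} and \eqref{eq:sandwich} yield
\[
\E\Big[\sum_{k=1}^{K+2}P_k\Big]\ge cK
\]
for every causal policy, and
\[
\E\Big[\sum_{k=1}^{K}P_k\Big]\le c(K+1)+\E[T]+\E[C]
\]
under $g^*$. Divide by $K$ and let $K\to\infty$. \qed

Any stationary deterministic policy $g$ with $p(g)>0$ satisfies \eqref{eq:one} with equality when $c$ is replaced by $r(g)/p(g)$. The same argument thus shows that this ratio is its average PAoI.

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Since $C$ has no atoms, Theorem~\ref{thm:wp} applies with $c=\cP^{*,\mathrm{wp}}$. The last term of \eqref{eq:phi} is
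\[
\E\int_0^{\theta+T'}(x+s-c)\,\mu e^{-\mu s}\,ds.
\]
Its integrand is bounded and continuous, so we may differentiate under the expectation:
\begin{align*}
\frac{\partial\phi_c}{\partial\theta}(x,\theta)
&=e^{-\mu\theta}+\E\big[(x+\theta+T'-c)\,\mu e^{-\mu(\theta+T')}\big]\\
&=\mu\Lm e^{-\mu\theta}\,(x+\theta-\gamma),
\end{align*}
with $\gamma$ as in \eqref{eq:gamma}. The derivative is negative for $\theta<\gamma-x$ and positive for $\theta>\gamma-x$. Hence $(\gamma-x)^+$ is the unique minimizer of $\phi_c(x,\cdot)$ on $[0,\infty]$, and it equals $g^*(x)$. \qed

\end{document}
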